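# On the Limits of Post-Processing Peer-Review Data under Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Shah and Wang proposed releasing the sorted vector of reviewers' mean scores with noise, and then using the public scores to reduce the error. We prove limits on this approach. Consider $n\to\infty$ reviewers with a fixed load $\ell\ge2$, a uniformly random assignment, and i.i.d. scores with a bounded, almost everywhere continuous density on $[0,1]$. For Laplace or Gaussian noise of standard deviation $o(1/n)$, we find an explicit critical noise level of order $n^{-\ell}$. Below it, a computationally unbounded adversary learns almost completely which reviews share a reviewer. Above it, no post-processor removes more than a small fraction of the error. The transition is located up to a constant factor for every $\ell$, and its window shrinks exponentially in $\ell$.

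For large $\ell$, we also determine the error of the best *valid* post-processor, whose output must arise from some assignment. Just above the threshold, as $\ell$ grows, validity multiplies the error by $1+e/\pi$ for Laplace noise and by $2$ for Gaussian noise. The factor $2$ is the worst possible. For projection on the nearest valid vector, the worst-case factor over all conferences is exactly $4$, for every $\ell\ge3$.

## 1 Introduction

Many conferences publish every review score while hiding who gave it. Statistics about reviewers are therefore sensitive, since they describe how the public scores fit together. Ding, Shah and Wang [1] study one such statistic, the sorted vector of per-reviewer means. A privacy mechanism perturbs this vector, and a post-processor then uses the public scores to move it back towards the truth.

Their first requirement is that post-processing should never increase the error. They meet it by projecting on a convex set containing the set $\Theta$ of vectors consistent with the public scores. They also argue that projecting on $\Theta$ itself can be harmful, through a one-dimensional example in which the error grows by about 3.4%. Their work leaves three questions.

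- **Q1.** How much error can any post-processor remove while reviewers remain protected?
- **Q2.** Can a better post-processor always output a point of $\Theta$ without increasing the error?
- **Q3.** How harmful can projection on $\Theta$ be?

We study Q1 and Q2 in a random conference with continuous i.i.d. scores, a fixed reviewer load $\ell$, and Laplace or Gaussian noise of standard deviation $\sigma=o(1/n)$. Such noise is smaller than the typical gap between consecutive means, so this range isolates what the public scores add to the knowledge that the vector is sorted. Our contributions are as follows.

First, the answer to Q1 is all or nothing (Theorem 4.2). Sufficiently far below an explicit level $\sigma_*$, post-processing removes nearly all of the error, but an adversary can also link nearly all reviews that share a reviewer. Sufficiently far above $\sigma_*$, the reviews cannot be linked, and every change to the release essentially adds its own squared length to the error. A constant factor is sufficiently far for every $\ell\ge2$, and this factor tends to one exponentially in $\ell$. For large $\ell$, no mechanism that prevents linkage beats Gaussian noise near the threshold by much more than a factor of two (Theorem 4.3).

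Second, the answer to Q2 is negative. We determine the least error of a post-processor with outputs in $\Theta$, up to a relative error exponentially small in $\ell$ (Theorem 4.4). For Gaussian noise it comes arbitrarily close to twice the error of doing nothing, and no instance forces more (Proposition 4.5).

Third, we answer Q3 by constructing conferences, for every $\ell\ge3$, in which projection on $\Theta$ multiplies the error by nearly $4$. No larger factor is possible (Theorem 4.6).

The framework of [1] permits any perturbation, and our results concern its small-noise end. They do not rule out gains for discrete scores, or for the larger noise used in differential privacy and in the simulations of [1].

## 2 Related Work

**Peer review and privacy:** The closest work is [1], whose negative results concern particular projections. Our lower bounds cover all post-processors, regardless of running time. Ding, Kamath, Wang and Shah [2] study what calibrated decisions reveal about reviewers. Goldberg, Fanti and Shah [3] study how the timing of comments links them to a common reviewer. We study linkage through a released statistic.

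**Post-processing:** Hay et al. [4] reduce the error of a noisy sorted vector by isotonic regression, and Zhu et al. [5] analyze the bias and variance of projections. Abowd et al. [6] show that requiring a differentially private release to be microdata can force larger errors on individual queries. We consider total squared error, for which convex constraints cost nothing. The factor of two for posterior sampling is standard (see [7]), and Proposition 4.5 combines it with the minimax theorem. What is new is that this factor is necessary in peer review.

**Planted problems:** Recovering the assignment is a planted matching problem. Such problems have been studied on graphs [8] and on hypergraphs [9, 10], in models where competing edges are generated independently. Here, of order $n^\ell$ candidate means are determined by only $n\ell$ scores, and this dependence is the main difficulty.

Several ideas guide our analysis. All-or-nothing transitions are known in sparse regression [11]. The form of our threshold and the role of entropy power are familiar from random coding [12, 13]. That dependent sums can look independent at small scales is known for number partitioning [14]. Our bound on the posterior adapts the planting argument of [15], and our counting lemma uses the method of types.

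## 3 Background and problem setting

### 3.1 Peer review

There are $n$ reviewers with $\ell\ge2$ reviews each, and $m$ papers with $k$ reviews each. The loads $\ell,k$ are fixed and $n\to\infty$. Each of the $n\ell=mk$ reviews has a real weight, such as its score. The weight vector $x$ is public, as is the paper to which each review belongs.

A *grouping* partitions the reviews into $n$ blocks of size $\ell$, with no block containing two reviews of one paper. Let $\mathcal G$ be the set of groupings. The private grouping $g^*$ records which reviews share a reviewer. Write $\theta(g)$ for the sorted vector of block means, $\theta^*=\theta(g^*)$, and $\Theta=\{\theta(g):g\in\mathcal G\}$.

In a **random conference**, $g^*$ is uniform on $\mathcal G$. Independently, the weights are i.i.d. with a bounded, almost everywhere continuous density $p$ on $[0,1]$. This covers the i.i.d. beta conferences of [1] when both parameters are at least one. Let $f$ be the density of the mean of $\ell$ weights. It is continuous because $\ell\ge2$.

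The fraction of partitions into $\ell$-sets that are groupings tends to $e^{-(k-1)(\ell-1)/2}$ [16]. Stirling's formula therefore gives
$$|\mathcal G|=e^{o(n)}M^n/n!,\qquad M=(n\ell/e)^\ell/\ell!. \tag{1}$$

### 3.2 Privacy

A *mechanism* is any randomized function of $(x,g^*)$ with values in $\mathbb R^n$. Unless stated otherwise, the release is $r=\theta^*+\sigma Z$. The coordinates of $Z$ are i.i.d. with density $\phi$, which is Laplace or Gaussian with mean zero and variance one.

An adversary sees $x$ and the release, and names $n\binom\ell2$ pairs of reviews. We define $\mathrm{Link}$ as the largest achievable expected fraction of named pairs that share a reviewer. When $\mathrm{Link}$ is near one, identifying the writer of one review typically exposes that person's other reviews.

### 3.3 Utility (Accuracy)

A *post-processor* is any randomized function $t$ of $(x,r)$. Its error is $\mathbb E\|t-\theta^*\|^2$, and it is *valid* if $t\in\Theta$ always. The unprocessed release has error $n\sigma^2$. In a random conference, expectations include $(x,g^*)$.

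### 3.4 Goal

We compare the best achievable errors with $n\sigma^2$. With $h$ denoting differential entropy, define
$$\sigma_*=\frac{e^{h(f)-h(\phi)}}{M},\qquad \Delta=\log\frac{\sigma}{\sigma_*},\qquad \gamma=\frac{e^{2h(\phi)}}{2\pi e}.$$
Thus $\gamma=1$ for Gaussian noise and $\gamma=e/\pi$ for Laplace noise. Let $\sigma_0=\sqrt\gamma\,\sigma_*$, which is the value of $\sigma_*$ for Gaussian noise.

Positive constants $c,C$ depend only on $\|p\|_\infty$ and may change between occurrences. Asymptotic notation may depend on all fixed parameters. Logarithms are natural, $H$ is the binary entropy function, and "whp" means with probability tending to one.

## 4 Theoretical Results

### 4.1 Approach

We show that near $\theta^*$, the set $\Theta$ is essentially no more crowded than a random code of the same size.

List the blocks of $g$ and of $g^*$ in increasing order of their means. Let $S(g)$ be the set of positions where the two lists hold different blocks, and put
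$$\alpha(g)=|S(g)|/n,\qquad Z^g=(r-\theta(g))/\sigma.$$
A block of $g$ at a position in $S(g)$ is *stale* if it contains two reviews from one block of $g^*$.

**Lemma 4.1.** *Consider a random conference with $\Delta$ bounded below and $\sigma=o(1/n)$. Fix a bounded continuous $u:\mathbb R^2\to[0,\infty)$ such that each $u(z,\cdot)$ is unimodal with integral at most one. Whp, for all $\alpha$,*
$$\sum_{g:\,\alpha(g)=\alpha}\ \prod_{i\in S(g)}u(Z_i,Z^g_i)\le\exp\Big(n\big[\alpha(\Delta-h(\phi))+\ell\alpha\log\alpha+CH(\alpha)+o(1)\big]\Big).$$
*For fixed $\zeta>0$, restricting the sum to groupings with at least $\zeta n$ stale blocks improves the bound by a factor $e^{-\omega(n)}$.*

At $\alpha=1$ the exponent contains no unspecified constant, which is what locates the threshold. The proof is in Sections A.2 and A.3.

### 4.2 An All-or-Nothing Threshold

**Theorem 4.2.** *There are constants $c,C$ with the following property. Fix $D>0$, put $\varepsilon=Ce^{-c(\ell+D)}$, and suppose $D\ge\varepsilon$. In a random conference, for all large $n$:*

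*(a) If $\sigma=e^{-D}\sigma_*$, then $\mathrm{Link}\ge1-\varepsilon$, and some valid post-processor has error at most $\varepsilon n\sigma^2$.*

*(b) If $\sigma\ge e^{D}\sigma_*$ and $\sigma=o(1/n)$, then $\mathrm{Link}\le\varepsilon$, and every post-processor satisfies*
$$\mathbb E\|t-\theta^*\|^2\ge(1-\varepsilon)\big(n\sigma^2+\mathbb E\|t-r\|^2\big).$$

One can make $\varepsilon$ small by increasing $D$ at any fixed load, or by increasing $\ell$ at any fixed $D$. Part (b) applies in particular to the algorithm of [1] and to projection on the convex hull of $\Theta$. The proof is in Section A.4.

A different mechanism cannot prevent linkage much more cheaply. In the next two theorems, $\varepsilon_0=Ce^{-c\ell}$ for suitable constants $c,C$.

**Theorem 4.3.** *In a random conference, for all large $n$, the output $t$ of every mechanism satisfies*
$$\mathbb E\|t-\theta^*\|^2\ge\tfrac12\,(1-\mathrm{Link}-\varepsilon_0)\,n\sigma_0^2 .$$

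For large $\ell$, Theorem 4.2(b) shows that Gaussian noise makes $\mathrm{Link}$ nearly zero with error close to $n\sigma_0^2$. The bound is then tight up to a factor of about two. It is proved in Section A.5.

### 4.3 The Price of a Valid Output

**Theorem 4.4.** *Consider a random conference with $\sigma=e^D\sigma_*$ for a fixed $D\ge\varepsilon_0$. For all large $n$, every valid post-processor has error at least*
$$(1+\gamma e^{-2D}-\varepsilon_0)\,n\sigma^2,$$
*and projection on $\Theta$ has error at most $(1+\gamma e^{-2D}+\varepsilon_0)\,n\sigma^2$.*

For large $\ell$ and small $D$, the factor approaches $1+e/\pi\approx1.865$ for Laplace noise and $2$ for Gaussian noise. So the harm observed in [1] occurs in random conferences, and no valid post-processor avoids it. The proof is in Section A.6.

**Proposition 4.5.** *Fix any public data and any mechanism whose error is at most $V$ for every grouping. Some randomized valid post-processor has error at most $2V$ for every grouping.*

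Theorem 4.4 bounds an average over $x$ of the least conditional error, so its lower bound also holds for some fixed $x$. Hence the constant $2$ cannot be reduced. The proposition is proved in Section A.7.

### 4.4 The Worst Case for Projection on $\Theta$

**Theorem 4.6.** *Projection on $\Theta$ never multiplies the error by more than $4$. Conversely, fix $\ell\ge3$, $k\ge1$, $\sigma>0$ and $\zeta>0$. For every large multiple $n$ of $k$, there are real weights and a grouping for which projection on $\Theta$ has error at least $(4-\zeta)n\sigma^2$.*

The construction, in Section A.8, surrounds $\theta^*$ with an empty ball whose boundary carries many valid vectors. Its weights are very large compared with $\sigma$.

## 5 Discussion and Future Work

In random conferences with continuous scores and small noise, the public scores help the post-processor and the adversary at the same noise levels. Several questions remain. First, our constants become exact only as $\ell$ grows, and the exact curves for $\ell=2,3$ are unknown. Second, our adversary samples from a posterior, and we do not know how close to $\sigma_*$ an efficient attack can succeed. Third, Theorem 4.3 leaves a factor of two. Finally, for Laplace noise we have only placed the worst-case price of validity between $1+e/\pi$ and $2$.

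## References

[1] W. Ding, N. B. Shah, W. Wang. On the privacy-utility tradeoff in peer-review data analysis. arXiv:2006.16385, 2020.

[2] W. Ding, G. Kamath, W. Wang, N. B. Shah. Calibration with privacy in peer review. arXiv:2201.11308, 2022.

[3] A. Goldberg, G. Fanti, N. B. Shah. Batching of tasks by users of pseudonymous forums: anonymity compromise and protection. SIGMETRICS, 2023.

[4] M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. VLDB, 2010.

[5] K. Zhu, P. Van Hentenryck, F. Fioretto. Bias and variance of post-processing in differential privacy. AAAI, 2021.

[6] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. NeurIPS, 2021.

[7] Y. Blau, T. Michaeli. The perception-distortion tradeoff. CVPR, 2018.

[8] J. Ding, Y. Wu, J. Xu, D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.

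[9] U. Adomaityte, A. Toshniwal, G. Sicuro, L. Zdeborová. Planted matching problems on random hypergraphs. arXiv:2209.03423, 2022.

[10] L. Villani, D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323, 2026.

[11] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019.

[12] G. Poltyrev. On coding without restrictions for the AWGN channel. IEEE Trans. Inf. Theory, 1994.

[13] A. Lapidoth. Nearest neighbor decoding for additive non-Gaussian noise channels. IEEE Trans. Inf. Theory, 1996.

[14] C. Borgs, J. Chayes, S. Mertens, C. Nair. Proof of the local REM conjecture for number partitioning I. Random Structures & Algorithms, 2009.

[15] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.

[16] A. Békéssy, P. Békéssy, J. Komlós. Asymptotic enumeration of regular matrices. Studia Sci. Math. Hungar., 1972.

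[17] M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. IMRN, 2015.

## A Appendix: Proofs

### A.1 Preliminaries

Let $\mu=\min\{\alpha,1-\alpha\}$. Then $\alpha\log\alpha\le-\mu/2$ and $H(\alpha)\le\mu\log(e/\mu)$. Also $C_1\mu\log(e/\mu)-T\mu\le C_1e^{-T/C_1}$ for all $C_1,T>0$. Taking $T=(\ell+D)/4$ gives, for $D\ge0$,
$$\ell\alpha\log\alpha+C_1H(\alpha)\le\eta_D+\frac{D\mu}4,\qquad \eta_D:=C_1e^{-(\ell+D)/(4C_1)}. \tag{2}$$
We fix $C_1$, depending only on $\|p\|_\infty$, larger than every coefficient of $H$ to which (2) is applied below.

**Lemma A.1.** *Let $U_1,\dots,U_n$ be i.i.d. from a fixed law with $\mathbb Ee^{|U_1|/4}\le B$. Whp, every $S\subseteq[n]$ satisfies*
$$\Big|\sum_{i\in S}(U_i-\mathbb EU_i)\Big|\le n\big(B'H(|S|/n)+o(1)\big),$$
*where $B'$ depends only on $B$.*

*Proof.* Whp $\sum_ie^{|U_i|/4}\le2Bn$ and $\sum_i(U_i-\mathbb EU_i)=o(n)$. If $|S|=\alpha n\le n/2$, Jensen's inequality gives $\sum_S|U_i|\le4\alpha n\log(2B/\alpha)$ and $|\mathbb EU_1|\le4\log B$. This suffices because $H(\alpha)\ge\alpha\log(1/\alpha)\ge\alpha\log2$. For larger $S$, pass to the complement. ∎

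**Lemma A.2.** *Let $\lambda=\lambda_n>0$ tend to zero. There is a deterministic set $A\subseteq\mathbb R^n$ of volume at most $e^{n(h(f)+o(1))}/n!$ that whp contains every $y$ with $\|y-\theta^*\|_1\le\lambda$.*

*Proof.* Fix $\zeta>0$. Mixing $f$ with a little Gaussian mass gives a positive continuous density $\nu$ with $-\int f\log\nu<h(f)+\zeta$. Let $A_0$ be the set of sorted vectors $v$ with $\prod_i\nu(v_i)\ge e^{-n(h(f)+\zeta)}$. Its volume is at most $e^{n(h(f)+\zeta)}/n!$. By the law of large numbers and the uniform continuity of $\log\nu$ on $[-1,2]$, whp $A_0$ contains every sorted vector within $5\sqrt\lambda$ of $\theta^*$ in each coordinate.

Given $y$, put $\tau=\sqrt\lambda/n$ and $a_i=\lfloor|y_i-\theta^*_i|/\tau\rfloor$. Since $\sum_i a_i\le n\sqrt\lambda$, there are $e^{o(n)}$ possible vectors $a$. Define $b_1=0$ and $b_{i+1}=b_i+\tau(a_i+a_{i+1}+2)$. Then $y+b$ is sorted and lies within $5\sqrt\lambda$ of $\theta^*$ in each coordinate. Take $A$ to be the union of the translates $A_0-b$, and let $\zeta\to0$ slowly. ∎

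### A.2 Proof of Lemma 4.1

Condition on $g^*$ and label its blocks $B_1,\dots,B_n$ without reference to $x$. A *regrouping* is any ordered partition $B'=(B'_1,\dots,B'_n)$ of the reviews into $\ell$-sets. Its *moved set* is $\{j:B'_j\ne B_j\}$. A moved block is stale if it contains two reviews from one $B_i$.

Let $y_j(x)$ be the mean of $x$ on $B_j$, and let $d_j(x)$ be the mean on $B_j'$ minus $y_j(x)$. Fix $\kappa\in(0,1]$ and put $\psi=1/(f+\kappa)$.

**Lemma A.3.** *Let $w\le1/n$, with $Mw$ bounded away from zero. For $S\subseteq[n]$ of size $s$ and intervals $(I_j)_{j\in S}$ of length $w$, put*
$$W(B')=\mathbb E\prod_{j\in S}\psi(y_j)\mathbf 1\{d_j\in I_j\}.$$
*Uniformly in $S$ and the intervals, the sum of $W(B')$ over regroupings with moved set $S$ is at most*
$$e^{o(n)}(s/n)^{\ell s}(Mw)^s.$$
*For fixed $\zeta>0$, restricting to regroupings with at least $\zeta n$ stale blocks gains a factor $e^{-\omega(n)}$.*

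We prove this in Section A.3. To deduce Lemma 4.1, attach each noise coordinate to the true block at its position. The attached variables are i.i.d. and independent of $x$. Give each block of a grouping $g$ the label of the true block at the same position. This maps groupings injectively to regroupings, and in these labels $Z^g_j=Z_j-d_j/\sigma$.

Cut $\mathbb R$ into cells $J$ of a fixed length $\beta$. Unimodality gives
$$\beta\sum_J\sup_{z'\in J}u(z,z')\le1+3\beta\|u\|_\infty.$$
Given the attached noise, the condition $Z_j^g\in J$ confines $d_j$ to an interval of length $w=\beta\sigma$. Sum Lemma A.3 over all choices of cells and over the at most $e^{nH(\alpha)}$ sets of size $\alpha n$. Markov's inequality, with a factor $n^2$, shows that whp for all $\alpha$,
$$\sum_{g:\,\alpha(g)=\alpha}\ \prod_{j\in S(g)}\psi(y_j)u(Z_j,Z_j^g)\le e^{nH(\alpha)+o(n)}\big(\alpha^\ell M\sigma(1+3\beta\|u\|_\infty)\big)^{\alpha n}. \tag{3}$$

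It remains to remove the factors $\psi(y_j)$. If independent variables have densities at most $K$, then any linear combination with a unit coefficient vector has density at most $\sqrt2K$ [17]. Hence
$$e^{-h(f)}\le\|f\|_\infty\le\sqrt{2\ell}\,\|p\|_\infty.$$
The variance of $f$ is at most $1/\ell$, so $e^{h(f)}\le\sqrt{2\pi e/\ell}$. Cauchy–Schwarz with the weight $1+\ell(y-\mathbb Ey_1)^2$ gives $(\int\sqrt f)^2\le2\pi/\sqrt\ell$.

Therefore $U_j=\log(f(y_j)+\kappa)+h(f)$ satisfies $U_j\le C$ and $\mathbb Ee^{-U_j/2}\le C$. By Lemma A.1, whp every $S$ of size $\alpha n$ has
$$\prod_{j\in S}\psi(y_j)\ge\exp\big(n[\alpha h(f)-\alpha\,\mathbb EU_1-CH(\alpha)-o(1)]\big).$$
Now $\mathbb EU_1\to0$ as $\kappa\to0$, and $M\sigma e^{-h(f)}=e^{\Delta-h(\phi)}$. Substitute into (3) and let $\beta,\kappa\to0$ slowly. The claim about stale blocks follows in the same way, with $\beta,\kappa$ kept fixed. ∎

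### A.3 Proof of Lemma A.3

In this proof $C_0\ge1$ denotes a constant depending on $\ell,p,\kappa$. Let $L=\lceil\log^2n\rceil$. The number of ordered partitions of the reviews in $s$ blocks is
$$N_s=(s\ell)!/\ell!^s\le e^{o(n)}(s/n)^{\ell s}M^s.$$

**Step 1: a crude bound.** Form a multigraph on $S$ in which each review in $B_i\cap B'_j$, $i\ne j$, is an edge joining $i$ and $j$. It has no isolated vertices, and $W$ factors over its components. Suppose there are $q$ components. Choose a rooted spanning forest $F$, so that $|F|=s-q$, and write $e(j)$ for the edge from a non-root $j$ to its parent.

For a vector $\xi$ supported on the reviews in $F$, each non-root $j$ has
$$\ell\, d_j(\xi)=\pm\xi_{e(j)}+\sum_{i\text{ child of }j}\pm\xi_{e(i)}. \tag{4}$$
This system is triangular. With the other weights fixed, the constraints $d_j\in I_j$ therefore confine the weights on $F$ to a set of volume at most $(\ell w)^{|F|}$. In particular,
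$$W(B')\le C_0^s\,w^{s-q}. \tag{5}$$

**Step 2: small components.** Consider regroupings whose components all have at most $L$ vertices. To specify one with $q$ components, choose the roots, a root for each other vertex, and a destination for each review. This gives at most $\binom sqn^{s-q}L^{\ell s}$ choices. Since $q\le s/2$ and $nw\le1$, their total contribution is at most
$$\big(2C_0L^\ell\sqrt{nw}\big)^s\le(n^{-1/4}Mw)^s. \tag{6}$$
The last step uses $\sqrt{nw}/(Mw)=\sqrt{n/M}\big/\sqrt{Mw}=O(n^{-1/2})$.

**Step 3: widening the intervals for large components.** Now consider regroupings whose components all have more than $L$ vertices. Then $q\le n/L$, so $w^{-q}=e^{o(n)}$. In this step and the next, we show that their total contribution is at most
$$e^{o(n)}N_sw^s. \tag{7}$$

Fix $\rho\in(0,1/2)$ and an integer $K\ge4$. Put $\delta=\rho/(K\ell)$ and $\tau=\rho\delta$. Let $p_\rho(y)$ and $\psi_\rho(y)$ be the suprema of $p$ and $\psi$ on $[y-\rho,y+\rho]$.

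We build a set $R\subseteq S$, starting with the roots. Process the other vertices from the leaves upwards, setting $b_j=1+\sum_{i\text{ child of }j}b_i$. Whenever this exceeds $K$, put $j$ in $R$ and reset $b_j$ to $1$. Each vertex creates one unit and each reset discards at least $K$ units. Hence $|R|\le n/L+n/K\le2n/K$ for large $n$.

Let $V$ be the set of vectors $\xi$ supported on $F$ such that
$$|d_j(\xi)|\le\delta/2\quad(j\in S\setminus R),\qquad|\xi_{e(j)}|\le\ell\delta/2\quad(j\in R\text{ not a root}).$$
By (4), $V$ has volume $(\ell\delta)^{|F|}$. Induction from the leaves gives $|\xi_{e(j)}|\le b_j\ell\delta/2\le\rho/2$ on $V$.

For arrays $a,a'$ with entries in $\tau\mathbb Z$, indexed by the reviews in $\bigcup_{j\in S}B_j$, define
$$Q_R(a,a')=\prod_e\tau p_\rho(a_e)\prod_{j\in S}\psi_\rho(y_j(a))\prod_{j\in S\setminus R}\mathbf 1\{|y_j(a')-y_j(a)-z_j|\le\delta/2+2\tau\},$$
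where $z_j$ is the center of $I_j$. Let $a^{B'}$ be obtained from $a$ by moving the entries indexed by $B'_j$ to $B_j$, for each $j$.

Suppose $x$ satisfies all the constraints $d_j(x)\in I_j$. For $\xi\in V$, let $a$ be the grid point nearest to $x+\xi$. Then $\|a-x\|_\infty\le\rho$, and once $w\le\tau$ all the indicators in $Q_R(a,a^{B'})$ equal one. Thus
$$\prod_ep(x_e)\prod_{j\in S}\psi(y_j(x))\le\tau^{-s\ell}Q_R(a,a^{B'}).$$
Integrate over all such $x$ and $\xi$. The left side gives $(\ell\delta)^{|F|}W(B')$. On the right, Step 1 shows that for each value of $x+\xi$, the possible $\xi$ have volume at most $(\ell w)^{|F|}$. Therefore
$$W(B')\le(w/\delta)^{|F|}\sum_aQ_R(a,a^{B'})\le e^{o(n)}(w/\delta)^s\sum_aQ_R(a,a^{B'}). \tag{8}$$

**Step 4: averaging over partitions.** Fix $R$, and average the last sum over *all* $N_s$ ordered partitions. Split the arrays into classes $T$ of mutual rearrangements. The average equals
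$$\sum_T\frac1{|T|}\sum_{a'\in T}\sum_{a\in T}Q_R(a,a').$$
Only polynomially many classes contribute, since their entries lie in the fixed finite set $\tau\mathbb Z\cap[-1,2]$. Extend the innermost sum to all arrays $a$. For fixed $a'$, it then factors over $j\in S$.

Let $\tilde f(y)=\ell\,p_{2\rho}^{*\ell}(\ell y)$, where $*$ denotes convolution. Replacing each grid point by its cell bounds the factor for $j\notin R$ by $(\delta+5\tau)\|\tilde f\psi_{2\rho}\|_\infty$, and the factor for $j\in R$ by $C_0$.

As $\rho\to0$, we have $p_{2\rho}\to p$ in $L^1$, by boundedness and almost everywhere continuity. Since $\ell\ge2$, it follows that $\tilde f\to f$ uniformly. Also $\psi_{2\rho}\to\psi$ uniformly, and $f\psi\le1$. So the factor for $j\notin R$ is at most $\delta e^{\epsilon(\rho)}$, where $\epsilon(\rho)\ge0$ tends to zero and does not depend on $K$.

Summing (8) over regroupings and over all $R$ of size at most $2n/K$ gives at most
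$$e^{o(n)}N_sw^s\exp\Big(n\Big[\epsilon(\rho)+H(2/K)+\frac2K\log\frac{C_0K\ell}{\rho}\Big]\Big).$$
The bracket becomes arbitrarily small on choosing first $\rho$ and then $K$. This proves (7).

**Step 5: combining the bounds.** In a general regrouping, let the small components cover $s_0$ vertices and the large ones $s_1=s-s_0$. By (6) and (7), the sum in the lemma is at most
$$e^{o(n)}(Mw)^s\sum_{s_0}\binom s{s_0}n^{-s_0/4}(s_1/n)^{\ell s_1}.$$
The terms with $s_0\ge n/\sqrt{\log n}$ sum to $e^{-\omega(n)}$, whereas $(s/n)^{\ell s}\ge e^{-\ell n}$. Each remaining term is at most $e^{o(n)}(s/n)^{\ell s}$, by uniform continuity of $\alpha\log\alpha$. This proves the first claim.

If there are at least $\zeta n$ stale blocks, then either $s_0\ge\zeta n/2$, which we have just covered, or the large components contain at least $b=\lceil\zeta n/2\rceil$ of them. In the second case, choose from each of $b$ stale blocks a pair of reviews that share a true block. There are at most $2^{n\ell^2}$ possible sets of pairs.

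In a uniform partition into $s_1$ blocks, $b$ given disjoint pairs lie inside $b$ distinct blocks with probability at most
$$\prod_{i=0}^{b-1}\frac{\ell-1}{(s_1-i)\ell-1}\le\frac1{b!}.$$
Together with (5), this improves (7) by a factor $C_0^n2^{n\ell^2}/b!=e^{-\omega(n)}$. ∎

### A.4 Proof of Theorem 4.2

Write $\eta=\eta_D$ and take $\varepsilon=C\eta^{1/8}$. We may assume $\eta\le1$, since the claims are immediate for $\varepsilon\ge4$. Thus $D\ge\sqrt\eta$.

Let $\pi$ be the posterior law of $g^*$ given $(x,r)$. Draw $g'$ from $\pi$, conditionally independently of $g^*$, and put $Z'=Z^{g'}$. Then $(x,r,g')$ has the same law as $(x,r,g^*)$. In particular, $Z'$ has the law of $Z$.

Call $g$ *plausible* if $\sum_i\log\phi(Z^g_i)\ge-nh(\phi)-n^{2/3}$. Both $g^*$ and $g'$ are plausible whp. Outside $S(g)$ we have $Z_i^g=Z_i$. Lemma A.1, applied to $\log\phi(Z_i)$, therefore shows that whp every plausible $g$ with $\alpha(g)=\alpha$ has
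$$\prod_{i\in S(g)}\phi(Z_i^g)\ge e^{-n[\alpha h(\phi)+CH(\alpha)+o(1)]}.$$
Lemma 4.1 with $u(z,z')=\phi(z')$ now gives, whp for all $\alpha$,
$$\#\{\text{plausible }g:\alpha(g)=\alpha\}\le\exp\big(n[\alpha\Delta+\ell\alpha\log\alpha+C_1H(\alpha)+o(1)]\big). \tag{9}$$

**Part (a).** Here $\Delta=-D$. By (2), the bracket in (9) is at most $\eta-\frac34D\alpha+o(1)$, which is negative for $\alpha\ge2\sqrt\eta$. So $\alpha(g')\le2\sqrt\eta$ whp. Naming the pairs inside the blocks of $g'$ gives $\mathrm{Link}\ge1-2\sqrt\eta-o(1)$. By Cauchy–Schwarz and bounded fourth moments, the valid output $\theta(g')$ has error
$$\sigma^2\,\mathbb E\sum_{i\in S(g')}(Z_i-Z_i')^2\le C\eta^{1/4}n\sigma^2.$$

**Part (b).** Let $p_x$ be the density of $r$ given $x$. Whp $\prod_i\phi(Z_i)=e^{-nh(\phi)+o(n)}$, so Bayes' rule and (1) give
$$\pi(g^*)\,p_x(r)=\frac{\prod_i\phi(Z_i)}{\sigma^n|\mathcal G|}=n!\,e^{-n(h(f)+\Delta+o(1))}. \tag{10}$$
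Take $A$ from Lemma A.2 with $\lambda=n\sigma$, so that $r\in A$ whp. The probability that $r\in A$ and $p_x(r)\le1/(n\operatorname{vol}A)$ is at most $1/n$. Hence $\pi(g^*)\le e^{-n\Delta+o(n)}$ whp, and the same holds for $\pi(g')$.

Consequently, whp $g'$ avoids any set determined by $(x,r,g^*)$ whose size is whp at most $e^{n\Delta-\Omega(n)}$. We apply this to three sets of plausible groupings.

1. *Those with $1-\alpha(g)\ge2\sqrt\eta$.* Since $\Delta\ge D$, the bracket in (9) is at most $\Delta+\eta-\frac34D(1-\alpha)+o(1)$ for every $\alpha$. On this set, that is at most $\Delta-\eta/2+o(1)$.

2. *Those with at least $\sqrt\eta\,n$ stale blocks.* By the last part of Lemma 4.1, there are at most $e^{n\Delta-\omega(n)}$ of them.

3. *Those with $\sum_{i\in S(g)}\chi(Z_i)Z_i^g\ge3\eta^{1/4}n$*, where $\chi$ clips its argument to $[-\eta^{-1/4},\eta^{-1/4}]$. Both noise laws satisfy $\mathbb Ee^{aZ_1}\le e^{a^2}$ for $|a|\le1$. So Lemma 4.1 applies to
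$$u(z,z')=\phi(z')\exp\big(\eta^{3/4}\chi(z)z'-\eta\big),$$
which is log-concave in $z'$. On this set, the extra factors multiply to at least $e^{2\eta n}$. The derivation of (9) then bounds its size by $e^{n(\Delta-\eta+o(1))}$.

Let $P=n\binom\ell2$. By items 1 and 2, the expected number of pairs that share a block in both $g^*$ and $g'$ is at most $(3\sqrt\eta+o(1))P$. This expectation equals $\mathbb E\sum_e\pi_e^2$, where $\pi_e$ is the posterior probability that the pair $e$ shares a reviewer. Cauchy–Schwarz, applied to any list of $P$ pairs, gives $\mathrm{Link}\le(3\sqrt\eta+o(1))^{1/2}$.

Next,
$$\langle Z,Z'\rangle\le\sum_{i\in S(g')}\chi(Z_i)Z'_i+\sum_{i\notin S(g')}Z_i^2+\sum_i|Z_i-\chi(Z_i)|\,|Z_i'|.$$
Each term has expectation at most $C\eta^{1/4}n$. For the first, use item 3, noting that bounded fourth moments make the exceptional event contribute $o(n)$. For the second, use item 1 and Cauchy–Schwarz. For the third, use $\mathbb E(Z_1-\chi(Z_1))^2\le\sqrt\eta\,\mathbb EZ_1^4$ and Cauchy–Schwarz.

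Thus $\hat Z=\mathbb E[Z\mid x,r]$ satisfies $\mathbb E\|\hat Z\|^2=\mathbb E\langle Z,Z'\rangle\le C\eta^{1/4}n$. Every post-processor of finite error has
$$\mathbb E\|t-\theta^*\|^2=n\sigma^2+\mathbb E\|t-r\|^2+2\sigma\,\mathbb E\langle t-r,\hat Z\rangle.$$
Applying Cauchy–Schwarz to the last term yields
$$\left|\frac{\mathbb E\|t-\theta^*\|^2}{n\sigma^2+\mathbb E\|t-r\|^2}-1\right|\le C\eta_D^{1/8}, \tag{11}$$
which completes the proof. ∎

### A.5 Proof of Theorem 4.3

Apply Lemma 4.1 with auxiliary Gaussian noise of level $\sigma_0$, so that $\Delta=0$, and with $u(z,z')=\phi(z'-z)$. Each term is at most the whole sum. Taking logarithms and using (2), whp every grouping satisfies
$$\|\theta(g)-\theta^*\|^2\ge n\sigma_0^2\big(\alpha(g)-2\eta_0-o(1)\big).$$
This event depends only on the conference.

Given any mechanism with output $t$, draw $g'$ from the posterior given $(x,t)$. Then $\mathrm{Link}\ge1-\mathbb E\alpha(g')$. Since $\theta(g')$ and $\theta^*$ are conditionally i.i.d.,
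$$\mathbb E\|\theta(g')-\theta^*\|^2=2\,\mathbb E\big\|\mathbb E[\theta^*\mid x,t]-\theta^*\big\|^2\le2\,\mathbb E\|t-\theta^*\|^2. \tag{12}$$
Combining these three bounds proves the theorem. ∎

### A.6 Proof of Theorem 4.4

Take $\varepsilon_0=C\eta_0^{1/8}$. As before, we may assume $\eta_0\le1$. Put
$$v=\gamma e^{-2D}=\sigma_0^2/\sigma^2,\qquad F(y)=\min_{\theta\in\Theta}\|y-\theta\|.$$
A valid output has $\|t-r\|\ge F(r)$, with equality for the projection. By (11), it suffices to show that $\mathbb EF(r)^2/(n\sigma^2)$ is within $C\eta_0^{1/4}$ of $v$.

**Lower bound.** Apply Lemma 4.1 with $u(z,\cdot)$ equal to the $N(0,v)$ density. Since $\Delta-h(\phi)=-\frac12\log(2\pi ev)$, whp every $g$ satisfies, with $\alpha=\alpha(g)$,
$$\frac1n\sum_{i\in S(g)}(Z_i^g)^2\ge v\big(\alpha-2\ell\alpha\log\alpha-CH(\alpha)\big)-o(1).$$

For Gaussian noise let $U_i=Z_i^2$. For Laplace noise let $U_i=\min\{Z_i^2,K_0\}$, with the absolute constant $K_0$ chosen so that $\mathbb EU_i=\gamma$. In both cases $Z_i^2\ge e^{-2D}U_i$, and Lemma A.1 gives
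$$\frac1n\sum_{i\notin S(g)}(Z_i^g)^2\ge v\big(1-\alpha-CH(\alpha)\big)-o(1).$$
Adding the two bounds and using (2), we obtain $F(r)^2\ge(v-2\eta_0-o(1))n\sigma^2$ whp.

**Upper bound.** We first show that additional Gaussian noise barely changes $F$.

The set of plausible groupings is determined by $(x,r)$ and contains $g^*$ whp. By (9) and (2), its size is whp at most $e^{n(D+\eta_0+o(1))}$. Its members whose posterior probability is below the reciprocal of $n$ times its size have total posterior mass at most $1/n$. Hence $\pi(g^*)\ge e^{-n(D+\eta_0+o(1))}$ whp. By (10), whp
$$p_x(r)\le\bar p:=n!\,e^{n(-h(f)+\eta_0+o(1))}.$$

Let $b=\eta_0^{-1/4}$ and $s=b\sigma$, and let $G,G'$ be independent standard Gaussian vectors. For fixed $x$, put $\bar F(y)=\mathbb E_GF(y+sG)$. Since $F$ is 1-Lipschitz, Gaussian concentration gives, for every $y$,
$$\mathbb P_G\big(|F(y\pm sG)-\bar F(y)|>2s\sqrt{\eta_0n}\big)\le2e^{-2\eta_0n}. \tag{13}$$

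Let $\tilde r=r+sG$. Take $A$ from Lemma A.2 with $\lambda=n(\sigma+s)$, so that $\tilde r\in A$ whp. Consider the event that
$$p_x(r)\le\bar p,\qquad\tilde r\in A,\qquad|F(r)-\bar F(\tilde r)|>2s\sqrt{\eta_0n}.$$
Integrating in the variables $(\tilde r,G)$ and using (13) bounds its probability by $\bar p\operatorname{vol}(A)\cdot2e^{-2\eta_0n}=o(1)$. Applying (13) also to $\tilde r+sG'$, we conclude that whp
$$|F(r)-F(r+sG+sG')|\le4s\sqrt{\eta_0n}. \tag{14}$$
This argument needs only $D\ge0$. So (14) also holds, with the same $s$, for $r_0=\theta^*+\sigma_0Z_0$, where $Z_0$ is standard Gaussian.

Now couple the two smoothed releases. The noise $Z_1$ has the law of $\sqrt Y\,N$, where $N$ is standard Gaussian and independent of $Y$. Here $Y=1$ for Gaussian noise, and $Y$ is exponential with mean one for Laplace noise. The two smoothed noise vectors therefore have i.i.d. coordinates with the laws of
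$$\sigma\sqrt{Y+2b^2}\,N\qquad\text{and}\qquad\sigma\sqrt{v+2b^2}\,N.$$
Using the same $N$ makes the mean squared difference at most $\sigma^2\mathbb E(Y-v)^2/(8b^2)\le\sigma^2/(4b^2)$. So whp the smoothed releases are within $\sigma\sqrt n/b$ of each other.

Finally, $F(r_0)\le\sigma_0\|Z_0\|$. Two applications of (14) give, whp,
$$F(r)\le\sigma\sqrt n\big(\sqrt v+8b\sqrt{\eta_0}+1/b+o(1)\big)=\sigma\sqrt n\big(\sqrt v+9\eta_0^{1/4}+o(1)\big).$$
Since $F(r)\le\sigma\|Z\|$ always, the exceptional event contributes $o(n\sigma^2)$ to $\mathbb EF(r)^2$. ∎

### A.7 Proof of Proposition 4.5

For every prior on the finite set $\mathcal G$, posterior sampling is valid and has average error at most $2V$, by the computation in (12).

A randomized valid post-processor is a family of nonnegative functions of the release, indexed by $\Theta$ and summing to one. Regard these as elements of $L^\infty$ with respect to the sum of the mechanism's output laws. Such families form a convex, weak-* compact set, on which the error at each grouping is continuous and linear. The minimax theorem gives one post-processor with error at most $2V$ at every grouping. ∎

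### A.8 Proof of Theorem 4.6

The projection $t$ satisfies $\|t-r\|\le\|\theta^*-r\|$, so $\|t-\theta^*\|\le2\|r-\theta^*\|$. This proves the upper bound. For the lower bound, rescale so that $\sigma=1$.

Let $n\ge5$, with indices taken modulo $n$. Let $z\in\mathbb R^n$ satisfy $\sum_jz_j=0$ and $z_jz_{j+2}\ge0$ for all $j$. We construct a conference with two properties:

- **(i)** $\theta^*+z'\in\Theta$ for every rearrangement $z'$ of $z$;
- **(ii)** every $\theta\in\Theta\setminus\{\theta^*\}$ has $\|\theta-\theta^*\|\ge\|z\|$.

**Construction.** There are $\ell$ types of reviews, with $n$ of each type. Each paper receives $k$ reviews of a single type, so any block with one review of each type is allowed.

Choose $a_j$ with $a_j-a_{j-1}=z_{j+1}$, which is possible because $z$ sums to zero. Let $T_1,\dots,T_\ell,b_1,\dots,b_n$ be rationally independent reals, multiplied by a large common factor. Call the reviews of the first three types $A_j,P_j,Q_j$, and give them the values
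$$A_j:\ T_1+b_j+b_{j+1}+a_j,\qquad P_j:\ T_2+b_j+z_j,\qquad Q_j:\ T_3-b_j.$$
Reviews of type $i\ge4$ have value $T_i$. Each weight is $\ell$ times the value, so the mean of a block is the sum of its values.

True block $j$ consists of $A_{j-1},P_{j+1},Q_{j-1}$ and one review of each remaining type. Its mean is $\sum_iT_i+b_j+b_{j+1}+a_j$.

Take the common factor large enough that blocks with different integer coefficients of the $T_i$ and $b_j$ have means more than $\|z\|$ apart, in an order determined by those coefficients. In a grouping whose vector is within $\|z\|$ of $\theta^*$, the block at the position of true block $j$ must then have the same coefficients as that block. So it has one review of each type. Comparing the coefficients of the $b$'s leaves three possibilities.

| Reviews of the first three types | Change in the mean |
|---|---|
| $A_{j-1},P_{j+1},Q_{j-1}$ | $0$ |
| $A_j,P_i,Q_i$, for any $i$ | $z_i$ |
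| $A_{j+1},P_j,Q_{j+2}$ | $z_j+z_{j+2}$ |

Using the middle row for every block proves (i).

For (ii), map each $j$ to the index of the $A$-review in its block. This is a permutation of the cycle that moves each point by at most one. It is therefore a rotation by $-1$, a rotation by $+1$, or a product of disjoint adjacent transpositions.

The first rotation gives $\theta^*$. The second gives squared distance $\sum_j(z_j+z_{j+2})^2\ge2\|z\|^2$. In the last case, a transposition of $j$ and $j+1$ uses $P_j$ and $P_{j+2}$, and contributes $(z_j+z_{j+2})^2\ge z_j^2+z_{j+2}^2$. A fixed point that uses $P_i$ contributes $z_i^2$. Every $P_i$ is used once, so the total is at least $\|z\|^2$. This proves (ii).

**Choice of $z$.** Fix $\beta\in(0,1)$. Around the cycle, list a set of positive numbers, two zeros, the negatives of those numbers, and two or three more zeros. Such a vector satisfies both conditions on $z$.

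Since the noise is symmetric, we can choose the positive numbers as quantiles so that the empirical law of $z$ converges in Wasserstein-2 distance to the law of $(2-\beta)Z_1$. The empirical law of $Z$ converges in the same distance, in probability, to that of $Z_1$. Hence whp some rearrangement $z'$ satisfies $\|z'-(2-\beta)Z\|=o(\sqrt n)$, and so
$$\|\theta^*+z'-r\|\le(1-\beta)\|Z\|+o(\sqrt n)<\|\theta^*-r\|.$$
By (i), whp the projection is not $\theta^*$. By (ii), its squared error is then at least $\|z\|^2=((2-\beta)^2+o(1))n$. Choosing $\beta$ small completes the proof. ∎
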